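# Equilibrium Gaps in Multi-Player Diffusion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call $k$ a *gap* of a graph if the competitive diffusion game of Alon et al. on that graph has no pure Nash equilibrium for $k$ players. We determine which sets of gaps are possible. Every set $F\subseteq\{2,\dots,K\}$ is the set of gaps of a connected graph with at most $29K$ vertices, and every set $F\subseteq\{3,\dots,K\}$ is the set of gaps of a tree with $3K^2$ vertices. We also prove that a graph with gap $k$ has at least $\lfloor 3k/2\rfloor+2$ vertices. This answers a question of Bulteau, Froese and Talmon, and it matches their construction for every $k\ge3$. It also shows that the smallest graph with a given nonempty gap set $F$ has $\Theta(\max F)$ vertices.

## 1 Introduction

In the competitive diffusion game of Alon et al. [1], several firms advertise rival products in a social network. Each firm hands its product to one user, and the products then spread along the edges. A user adopts the first product to arrive, and drops out if two different products arrive together. Each firm wants as many adopters as possible.

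Whether this game has a pure Nash equilibrium depends on the number of firms. Bulteau, Froese and Talmon [2] showed that a path with at least six vertices has an equilibrium for every number of players except three. For each $k\ge 3$, they also found a tree with $\lfloor 3k/2\rfloor+2$ vertices and no equilibrium for $k$ players. They asked whether every smaller graph has one.

We show that the answer is yes. We then study the whole set of player numbers for which a fixed graph has no equilibrium. Paths suggest that this set might be simple, perhaps an interval. In fact it can be any finite set of integers greater than one. For example, there is a connected graph with $O(K)$ vertices on which $k\le K$ players have an equilibrium exactly when $k$ is not prime.

Section 2 contains the lower bound. Sections 3 and 4 contain our main contribution, the constructions of trees and of general graphs with prescribed gaps.

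### 1.1 Related Work

For two players, an equilibrium exists on every tree (Small and Mason [11]), but not on every graph of diameter two (Takehara et al. [12]). Roshanbin [10] treated several further graph classes.

The closest work to ours is that of Bulteau et al. [2], which covers more than two players on paths, cycles, grids and hypercubes. They also report, from a computer search, that the smallest graph without a two-player equilibrium has eight vertices. Enomoto et al. [5] studied diffusion and Voronoi games on paths, cycles and graphs of small diameter.

Etesami and Başar [6] and Ito et al. [9] proved that it is hard to decide whether an equilibrium exists. The reductions of Ito et al. use large stars to fix players in place, and use the payoff available in one gadget as a threshold for another. We use both devices, as well as their observation that a player colors only her own vertex if her neighborhood is contained in that of another player. Such reductions are designed for one value of $k$, whereas our graphs have to behave correctly for all $k$ at once.

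In continuous location games, three is the exceptional number of players on a segment (Eaton and Lipsey [4]), and a network with uniformly distributed consumers has an equilibrium once there are enough players (Fournier and Scarsini [7]). We know of no earlier characterization of the possible gap sets.

### 1.2 Our Results

Let $\operatorname{gap}(G)$ be the set of all $k\geq 1$ for which $G$ has no pure Nash equilibrium for $k$ players. We first prove that $\operatorname{gap}(G)\subseteq[2,\lfloor 2n/3\rfloor-1]$ for every $n$-vertex graph $G$ (Theorem 1). Hence the trees of [2] have the fewest vertices possible. With just two more leaves, their tree for $K$ players has all of $3,\dots,K$ as gaps (Theorem 2).

We then show that the gap sets of trees are exactly the finite subsets of $\{3,4,\dots\}$, and that quadratically many vertices suffice (Theorem 3). Finally, the gap sets of graphs are exactly the finite subsets of $\{2,3,\dots\}$, and here linearly many vertices suffice (Theorem 4).

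### 1.3 Preliminaries

**Notation.** We write $[i,j]=\{i,\dots,j\}$, which is empty if $j<i$. Graphs $G=(V,E)$ are finite, simple and undirected, and $n=|V|$. For $X\subseteq V$, the set $N[X]$ consists of $X$ and all neighbors of vertices in $X$. We say that $X$ *dominates* the vertices of $N[X]$. A set $X$ is a *total dominating set* if every vertex of $G$, including those in $X$, has a neighbor in $X$.

**The game.** Each of $k$ players has her own color and chooses one vertex. At time $0$, a vertex chosen by exactly one player gets her color, and a vertex chosen by several players is removed. At each later time, an uncolored vertex that sees exactly one color among its neighbors takes that color, and one that sees at least two colors is removed. The *region* of a player is the set of vertices that eventually get her color, and her *payoff* is its size. A profile is a (pure Nash) *equilibrium* if no player can increase her payoff by changing her vertex.

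An equilibrium exists for $k=1$. It also exists for $k\ge n$, since then any profile in which all vertices are chosen is one. For $k\le n$, the players of an equilibrium choose distinct vertices, because a player who shares her vertex gets $0$ and could get at least $1$. Likewise, moving to an occupied vertex never helps. We therefore regard a profile as a set $P$ of $k$ vertices and name each player by her position.

**Observation 1.** *Let $u\in P$.*

*(a) The region of $u$ is connected and contains no vertex of $N[P\setminus\{u\}]$ other than $u$.*

*(b) The region of $u$ contains every vertex that is strictly closer to $u$ than to all other players. In particular, it contains all neighbors of $u$ outside $N[P\setminus\{u\}]$ and, if $G$ is connected, every component of $G-u$ that contains no player.*

Part (a) is immediate from the rules, and part (b) is [2, Observation 1]. We compute payoffs with these two facts, usually without further mention. They give three necessary conditions for an equilibrium.

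**Lemma 1.** *Let $P$ be an equilibrium for $k\in[2,n]$ players on a connected graph $G$.*

*(a) If a player $u$ has payoff $1$, then $P\setminus\{u\}$ dominates $G$.*

*(b) If $v$ is unoccupied and some component of $G-v$ contains exactly one player, then this player colors $v$.*

*(c) Suppose that $G$ consists of a vertex $v$, a set of $\ell$ leaves adjacent to $v$, and at most $R$ further vertices, where $R\ge1$. If $\ell\ge R+k-1$, then $v$ is occupied.*

*Proof.* (a) If $w\notin N[P\setminus\{u\}]$, then $u$ gets at least $2$ by choosing a neighbor of $w$.

(b) Otherwise her region lies in that component. By moving to $v$, she gets $v$ and the whole component.

(c) Suppose that $v$ is unoccupied. Some player does not color $v$, so her payoff is at most $R$. By moving to $v$, she gets $v$ and at least $\ell-(k-1)\ge R$ leaves. ∎

## 2 Small Graphs

In this section we answer the question of Bulteau et al.

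**Theorem 1.** *Every graph with $n\le \frac32k+1$ vertices has an equilibrium for $k$ players. Equivalently, every $n$-vertex graph has an equilibrium for each positive $k\ge\lfloor 2n/3\rfloor$.*

The idea is to place the players so that each of them already owns everything that the others do not dominate.

**Lemma 2.** *If $P$ contains a total dominating set of $G$, then $P$ is an equilibrium. Hence a graph with a total dominating set of size $s$ has no gap $k\ge s$.*

*Proof.* Let $u\in P$ and $X=V\setminus N[P\setminus\{u\}]$. Since $u$ has a neighbor in $P$, we have $u\notin X$. Every vertex of $X$ has a neighbor in $P$, and this neighbor can only be $u$. So the payoff of $u$ is at least $1+|X|$. From any position $v$, her region is contained in $\{v\}\cup X$. ∎

*Proof of Theorem 1.* We may assume $\lfloor 2n/3\rfloor\le k\le n$. Cockayne, Dawes and Hedetniemi [3] proved that every connected graph with $n'\ge3$ vertices has a total dominating set of size at most $2n'/3$. Take such a set in each component with at least three vertices, and take one vertex from each component with two vertices. This uses at most $\lfloor 2n/3\rfloor$ vertices. Extend them to a set $P$ of size $k$.

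A player who moves to another component gets at most $1$, since that component is a single vertex or is dominated by the other players. A move within a component with at least three vertices does not help, by Lemma 2. In a smaller component, she either owns the whole component or has no free vertex to move to. ∎

For every $k\ge3$, there is a tree with $\lfloor 3k/2\rfloor+2$ vertices and no equilibrium for $k$ players [2, Theorem 5]. So Theorem 1 is tight.

**Corollary 1.** *For every $k\ge3$, the smallest graph without an equilibrium for $k$ players has exactly $\lfloor 3k/2\rfloor+2$ vertices.*

At the price of two more vertices, one tree fails for all numbers of players from three to $K$.

**Theorem 2.** *For every $K\ge3$, there is a tree $T$ with $\lfloor 3K/2\rfloor+4$ vertices and $\operatorname{gap}(T)=[3,K]$.*

*Proof.* The tree consists of a vertex $\rho$ and the following *legs*. Each leg is joined to $\rho$ by an edge at one of its vertices, its *head*.

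- The *broom* is a star with center $q$ and four leaves, one of which is the head.
- There are $\lfloor K/2\rfloor-1$ *long legs*. Each is a path with three vertices whose head is an endpoint.
- The *short leg* is a path with one vertex if $K$ is even and two vertices if $K$ is odd.

This is the tree of [2] with two leaves added at $q$.

Take $\rho$, the head and the center of the broom and of each long leg, and, for odd $K$, the head of the short leg. These $K+1$ vertices form a total dominating set, so no gap exceeds $K$. Two players have an equilibrium on every tree [11].

Now suppose that $P$ is an equilibrium for $k\in[3,K]$ players. Lemma 1(b), applied to a head, gives:

$(*)$ If $\rho$ is occupied, then a player who is alone in her leg occupies its head.

**Case 1: Some player has payoff $1$.** By Lemma 1(a), $P$ dominates $T$, so the propagation ends at time $1$. The broom and each long leg contain a player who is not on the head, since their far ends are dominated. This player is not alone in her leg. Otherwise $\rho$ would be unoccupied by $(*)$, and she would color $\rho$ by Lemma 1(b), although she is not adjacent to it.

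Thus these legs contain at least $2\lfloor K/2\rfloor$ players. One more player is needed to dominate the far end of the short leg. It follows that $K$ is odd, $k=K$, the short leg contains exactly one player $u$, and $\rho$ is unoccupied.

By Lemma 1(b), $u$ colors $\rho$. Hence no head of another leg is occupied, and the payoff of $u$ is at most $3$. By moving to the head of the broom, she gets that head, $\rho$, and both vertices of the short leg. This is a contradiction.

**Case 2: All payoffs are at least $2$.** Call a player *confined* if she does not color $\rho$. Her region then lies in her leg. No leg contains two disjoint edges, so no leg contains two confined players.

All players but at most one are confined, and $k\ge3$. Hence some confined player is alone in her leg, and $\rho$ is occupied by Lemma 1(b). All other players are then confined and alone in their legs, so they occupy heads by $(*)$. One of them is outside the broom and has payoff at most $3$. She gets at least $4$ by moving to $q$, a contradiction. ∎

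## 3 Trees

By [11] and Theorem 1, the gap set of a tree is a finite subset of $\{3,4,\dots\}$. We show that there is no other restriction.

**Theorem 3.** *For every $K\ge3$ and every $F\subseteq[3,K]$, there is a tree $T$ with $3K^2$ vertices and $\operatorname{gap}(T)=F$.*

We build $T$ by repeatedly merging rooted trees, as in Huffman's algorithm [8]. When $k$ trees remain, their roots will be the only candidate for an equilibrium with $k$ players. Merging the two smallest trees makes this candidate an equilibrium. Merging the smallest with the third smallest spoils it.

**Construction.** Take $K$ disjoint stars with $K,K+1,\dots,2K-1$ vertices. Together they have $R=K(3K-1)/2$ vertices. Take one more star $H$, with center $\rho$ and $R+K-1$ leaves. Root each star at its center, and let $\Pi_{K+1}$ be the family of these $K+1$ rooted trees. The members of this family and of the families below are called *parts*. All parts other than $H$ are *light*.

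For $k=K,K-1,\dots,2$, we obtain $\Pi_k$ from $\Pi_{k+1}$ as follows. Among the $k$ light parts of $\Pi_{k+1}$, let $X_k$ be the smallest.

- If $k\notin F$, let $Y_k$ be the second smallest. In this case $Z_k$ is undefined.
- If $k\in F$, let $Z_k$ be the second smallest and $Y_k$ the third smallest.

Join the roots of $X_k$ and $Y_k$ by an edge, and replace these two parts by $X_k\cup Y_k$, rooted at the root of $X_k$. Lemma 3 below shows that no ties occur.

Finally, join the root of the only light part of $\Pi_2$ to $\rho$. The result is a tree $T$ with $2R+K=3K^2$ vertices, which we root at $\rho$.

Each $\Pi_k$ partitions $T$ into $k$ parts. Let $S_k$ be the set of their roots. A *branch* of a part $X$ with root $v$ is a component of $X-v$. By construction, every edge between two parts of $\Pi_k$ joins their roots. Thus each branch of a part with root $v$ is also a component of $T-v$. Moreover, the parent of each vertex in $S_k\setminus\{\rho\}$ lies in $S_k$.

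**Lemma 3.** *For every $k\in[2,K]$, the following hold.*

*(a) The light parts of $\Pi_k$ have distinct sizes, and $X_k\cup Y_k$ is the largest of them.*

*(b) Every part of $\Pi_k$ other than $Z_k$ has more than $|Y_k|$ vertices. In particular, if $k\in F$, then $Z_k$ is the smallest part of $\Pi_k$.*

*(c) Every branch of a part of $\Pi_k$ has at most $|Y_k|$ vertices.*

*Proof.* We use downward induction on $k$. The light parts of $\Pi_{k+1}$ have distinct sizes and $|H|>R$, so (b) follows from the choice of $X_k$ and $Y_k$.

For $k=K$, statement (a) holds because $|X_K|+|Y_K|\ge2K+1$. Let $k<K$. Every part of $\Pi_{k+1}$ is larger than $X_{k+1}$, so $|X_k|>|X_{k+1}|$. Since $Y_k$ is not the smallest part of $\Pi_{k+1}$, statement (b) for $k+1$ gives $|Y_k|>|Y_{k+1}|$. Hence $X_k\cup Y_k$ is larger than $X_{k+1}\cup Y_{k+1}$, which is the largest light part of $\Pi_{k+1}$. This proves (a).

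Every branch of a part of $\Pi_k$ is a single vertex or one of $Y_k,\dots,Y_K$. As $|Y_k|>\dots>|Y_K|$, statement (c) follows. ∎

**Lemma 4.** *For $k\in[2,K]$, the profile $S_k$ is an equilibrium if and only if $k\notin F$.*

*Proof.* In $S_k$, the region of each player is her part. If she moves within her part, her region stays inside it, because all outside neighbors of the part are occupied. If she moves into another part, her region stays inside a branch, so she gets at most $|Y_k|$ by Lemma 3(c). For $k\notin F$, this is less than her present payoff by Lemma 3(b).

For $k\in F$, the player in $Z_k$ gets $|Y_k|>|Z_k|$ by moving to the root of $Y_k$. ∎

It remains to exclude all other profiles.

**Lemma 5.** *If $P$ is an equilibrium on $T$ for $k\in[2,K]$ players, then $P=S_k$.*

*Proof.* By Lemma 1(c), $\rho$ is occupied. Call a part *empty* if it contains no player, and *crowded* if it contains at least two. In each of our partitions, the following hold.

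1. Every payoff is at least the size of every empty part, since any player can move to its root.
2. In a crowded part, some player does not color the root. Her payoff is at most the size of a branch.

The partition $\Pi_{K+1}$ has an empty part, which has at least $K$ vertices, and all its branches are single vertices. So it has no crowded part. Let $j\in[k,K+1]$ be the smallest index for which $\Pi_j$ has no crowded part. Then we also have:

3. If $v$ is the root of a nonempty light part of $\Pi_j$ and the parent of $v$ is occupied, then $v$ is occupied.

Otherwise the only player of that part would be alone in a component of $T-v$ and would not color $v$, contrary to Lemma 1(b).

If $j=k$, then no part of $\Pi_k$ is empty. Applying (3) from $\rho$ downwards gives $P=S_k$.

Suppose that $j>k$, and put $i=j-1$. Then $\Pi_i$ has a crowded part. This part must be $X_i\cup Y_i$, with one player in $X_i$ and one in $Y_i$. By (2) and Lemma 3(c), some payoff is at most $|Y_i|$.

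Since $j>k$, the partition $\Pi_j$ has an empty part. Every such part also belongs to $\Pi_i$, and by (1) it has at most $|Y_i|$ vertices. By Lemma 3(b), we conclude that $i\in F$ and that $Z_i$ is the only empty part of $\Pi_j$.

Let $z$ be the root of $Z_i$. All proper ancestors of $z$ are roots of nonempty parts of $\Pi_j$, so they are occupied by (3). In particular, the parent of $z$ is occupied.

As $i\in F$, we have $i\ge3$, so the construction has a step $i-1$. By Lemma 3(b), $X_{i-1}=Z_i$. Hence $Y_{i-1}$ is a component of $T-z$ lying below $z$, and none of its players colors $z$. It is a part of $\Pi_i$ other than $Z_i$, so it is not empty. By Lemma 1(b) it is crowded, and therefore $Y_{i-1}=X_i\cup Y_i$.

The regions of its two players thus lie in $X_i\cup Y_i$. The player in $Y_i$ has payoff at least $|Y_i|$, since she can choose the root of $Y_i$. The player in $X_i$ has payoff at least $|Z_i|>|X_i|$ by (1). Together they color more than $|X_i|+|Y_i|$ vertices, a contradiction. ∎

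*Proof of Theorem 3.* Lemmas 4 and 5 give $\operatorname{gap}(T)\cap[2,K]=F$. The set $S_{K+1}$ is a total dominating set, so no gap exceeds $K$ by Lemma 2. ∎

For example, let $K=5$ and $F=\{3,5\}$. The sizes of the light parts develop as
$$(5,6,7,8,9)\to(6,8,9,12)\to(9,12,14)\to(12,23)\to(35).$$
The resulting tree has $75$ vertices and has an equilibrium for every number of players except three and five.

## 4 General Graphs

With cycles allowed, we can also prescribe the outcome for two players, and a linear number of vertices is enough.

**Theorem 4.** *For every $K\ge2$ and every $F\subseteq[2,K]$, there is a connected graph $G$ with at most $29K$ vertices and $\operatorname{gap}(G)=F$.*

The trees of Section 3 are large because they use $K$ stars of distinct sizes. We now use identical stars of constant size, called *cells*. One player chooses a *selector* $s_j$ with $j\notin F$, which leaves exactly $j-3$ cells worth $5$ and makes the others worth $2$. The rest of the graph forces a second player onto a large star and a third onto a vertex worth $4$, and it leaves a vertex worth $3$ free. So every cell worth $5$ must be taken, and no other cell can be. This makes exactly $j$ players.

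**Construction.** Let $J=[3,K+1]\setminus F$, and note that $K+1\in J$. The graph consists of the following disjoint pieces:

- a clique $S=\{s_j: j\in J\}$ of selectors;
- for each $i\in[4,K+1]$, a cell $C_i$, which is a star with center $c_i$, a leaf $\ell_i$, and a set $D_i$ of three more leaves;
- a star $A$ with center $a$ and $15K$ leaves, one of which is called $x$;
- a star $Q$ with center $q$ and two leaves;
- a vertex $m$;
- an independent set $B$ of $8K$ vertices;
- an independent set $W$, which has six vertices if $2\in F$ and is empty otherwise.

We add the following edges:

- each selector is joined to $m$, to all of $B\cup W$, and to all centers $c_i$;
- the selector $s_j$ is joined to all of $D_i$ for each $i>j$;
- $m$ is joined to $a$ and $q$;
- $x$ is joined to all of $W$.

The graph $G$ is connected. The set $A\setminus\{x\}$ has $15K$ vertices, and the number of other vertices is at most
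$$(K-1)+5(K-2)+1+3+1+8K+6=14K.$$
So $n\le 29K$. By Lemma 1(c) with $\ell=15K-1$ and $R=14K$, every equilibrium for $k\in[2,K]$ players contains $a$.

For $j\in J$, define the $j$-player profile
$$P_j=\{a,m,s_j\}\cup\{c_i:4\le i\le j\}.$$

**Lemma 6.** *For every $j\in J$, the profile $P_j$ is an equilibrium.*

*Proof.* Let $I$ consist of the two leaves of $Q$ and all $\ell_i$ with $i>j$. Let $O=B\cup W\cup\bigcup_{i>j}C_i$. For each player $u$, the table gives her payoff and the set $X=V\setminus N[P_j\setminus\{u\}]$.

| Player $u$ | Payoff | $X$ |
|---|---|---|
| $a$ | $\lvert A\rvert$ | $(A\setminus\{a\})\cup I$ |
| $m$ | $4$ | $\{q\}\cup I$ |
| $c_i$ with $i\le j$ | $5$ | $(C_i\setminus\{c_i\})\cup I$ |
| $s_j$ | $1+\lvert O\rvert$ | $O\cup(Q\setminus\{q\})$ |

After a move to a vertex $v$, her region is a connected subset of $\{v\}\cup X$.

- For $u=a$, the set $X$ is independent, and no vertex other than $a$ has more than two neighbors in it. She gets at most $3$.
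- For $u=m$, the components of $G[X]$ are $Q$ and single vertices, and no vertex has neighbors in two of them. She gets at most $4$.
- For $u=c_i$, the set $X$ is independent, and no vertex has more than four neighbors in it. She gets at most $5$.
- For $u=s_j$, the occupied vertex $m$ separates $Q$ from the rest. Her region lies in $Q$ or in $\{v\}\cup O$.

So no player can improve. ∎

**Lemma 7.** *If $P$ is an equilibrium on $G$ for $k\in[3,K]$ players, then $k\in J$ and $P=P_k$.*

*Proof.* We know that $a\in P$. We determine the other positions in five steps.

**Step 1: Some selector is occupied.** Consider two players other than $a$. Either one of them is in $A\setminus\{a,x\}$ and has payoff $1$, or their regions are disjoint subsets of the at most $14K$ vertices outside $A\setminus\{x\}$. In both cases one of them has payoff at most $7K$. If no selector were occupied, she could move to one and get at least $8K-(K-1)>7K$ vertices of $B$.

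**Step 2: No player has payoff $1$.** Take one vertex of $A\setminus\{a,x\}$, one leaf of $Q$, one vertex of $B$, and the $K-2$ vertices $\ell_i$. These $K+1$ vertices have pairwise disjoint closed neighborhoods. So $P$ does not dominate $G$, and the claim follows from Lemma 1(a).

**Step 3: Most vertices are unoccupied.** Let $s_j$ be the occupied selector with the smallest index. The set $N[\{a,s_j\}]$ contains all neighbors of each of the following vertices: the selectors $s_{j'}$ with $j'>j$, the vertices of $(A\setminus\{a\})\cup B\cup W$, and the vertices of the sets $C_i\setminus\{c_i\}$. A player on any of them would have payoff $1$. Hence
$$P\subseteq\{a,s_j,m\}\cup Q\cup\{c_i:i\in[4,K+1]\}.$$
The region of a player in $Q\cup\{m\}$ stays inside this set. It has at least two vertices, so it contains $q$. Thus $Q\cup\{m\}$ contains at most one player.

**Step 4: The vertex $m$ is occupied.** Suppose not. Then $m$ is removed at time $1$, since it is adjacent to $a$ and $s_j$. By Step 3 and Lemma 1(b), $Q$ contains no player. The player $a$ has payoff $|A|$. By moving to $m$, she becomes the unique closest player to all of $(A\setminus\{x\})\cup Q\cup\{m\}$. She then gets at least $|A|+3$, a contradiction.

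It follows that $Q$ contains no player and that the player $m$ has payoff $4$.

**Step 5: The center $c_i$ is occupied if and only if $i\le j$.** If $i>j$, a player on $c_i$ would color only $c_i$ and $\ell_i$, and she would get $3$ by moving to $q$. If $i\le j$ and $c_i$ were unoccupied, the player $m$ would get $5$ by moving to $c_i$.

Hence $P=P_j$ and $k=j\in J$. ∎

The set $W$ serves only to decide the case of two players.

**Lemma 8.** *The graph $G$ has an equilibrium for two players if and only if $2\notin F$.*

*Proof.* Let $2\notin F$, so that $W=\emptyset$. In the profile $\{a,m\}$, the player $a$ colors $A$, which is the largest component of $G-m$. The player $m$ colors $V\setminus A$, which is the largest component of $G-a$. Neither can improve.

Now let $2\in F$, so that $|W|=6$. Suppose that there is an equilibrium. It has the form $\{a,p\}$. Let $M$ be the union of $S$, $B$, $W$ and all cells. Every selector is strictly closer than $a$ to all vertices of $M$, so the payoff of $p$ is at least $|M|>8K$. This rules out all positions outside $M$:

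- If $p\notin M\cup\{m,x\}$, then her region avoids $a$ and $m$, and her payoff is at most $3$.
- If $p=m$, then $a$ colors $x$ at time $1$, so $p$ gets no vertex of $W$. Her region lies in $(M\setminus W)\cup Q\cup\{m\}$, which has $|M|-2$ vertices.
- If $p=x$, then $a$ colors $m$ at time $1$, so $p$ gets no selector. Her region lies in $\{x\}\cup W$, which has seven vertices.

So $p\in M$. Her region avoids $m$ and $x$, so it lies in $M$ and therefore equals $M$.

If $p\in S$, then $m$ is removed and $a$ has payoff $|A|$. As in Step 4 above, she gets at least $|A|+3$ by moving to $m$.

If $p\notin S$, then $a$ has payoff at most $n-|M|=|A|+4$. By moving to $x$, she becomes the unique closest player to all of $A\cup(W\setminus\{p\})$ and gets at least $|A|+5$. In both cases $a$ can improve, a contradiction. ∎

*Proof of Theorem 4.* Lemmas 6, 7 and 8 give $\operatorname{gap}(G)\cap[2,K+1]=F$. The set $P_{K+1}\cup\{q\}$ is a total dominating set of size $K+2$, so there are no larger gaps by Lemma 2. ∎

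Theorems 1 and 4 combine into the following characterization.

**Corollary 2.** *A set $F$ is the gap set of a graph if and only if it is a finite subset of $\{2,3,\dots\}$. If $F$ is such a set and has maximum $K$, then the smallest graph with gap set $F$ has between $\lfloor 3K/2\rfloor+2$ and $29K$ vertices. Both statements also hold for connected graphs.*

## 5 Conclusion

We have shown that the counterexamples of Bulteau et al. have the smallest possible number of vertices for every $k\ge 3$. We have also characterized the gap sets of trees and of general graphs. In particular, for $k\geq 3$, knowing which other numbers of players have an equilibrium never determines whether $k$ players have one, even on trees.

Two quantitative questions remain. Can every set $F\subseteq[3,K]$ be realized by a tree with $O(K)$ vertices? Theorem 2 achieves this for $F=[3,K]$, but our general bound is quadratic. And what is the least constant $c$ such that $(c+o(1))K$ vertices suffice to realize every $F\subseteq[2,K]$ by a graph? Corollary 2 places it between $3/2$ and $29$.
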